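# Adaptive and minimax choice of the semi-norm for estimating the conditional distribution given a functional covariate

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider kernel estimation of a conditional cumulative distribution function given a functional covariate, when the semi-norm for which the target is regular is unknown. We first build a Nadaraya–Watson estimator whose semi-norm is selected from the data. It satisfies a nonasymptotic oracle inequality over *all* continuous semi-norms of the Hilbert space, for any covariate with a second moment. We then find the minimax price of this adaptation, up to logarithmic factors. Suppose that the small ball probabilities of the right semi-norm are at least of order $h^\gamma$ and that the curves have smoothness $\nu\ge0$. In the usual rate $n^{-2\beta/(2\beta+\gamma)}$, the dimension $\gamma$ must then be replaced by
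$$\max\Big\{\frac{\gamma+2}{2\nu+1},\ \gamma+\frac{2\gamma}{(2\nu+1)\gamma+4\nu}\Big\}.$$
If the semi-norm is Hilbertian, the second term becomes $\gamma$. One estimator attains both rates without knowing any of the parameters. No such adaptation is possible over translation-invariant semi-metrics.

**MSC 2020 subject classifications:** Primary 62G05; secondary 62R10, 62C20.

**Keywords and phrases:** Adaptive kernel estimator, choice of the semi-norm, conditional cumulative distribution function, functional random variable, minimax estimation.

## 1. Introduction

Nonparametric methods for functional data predict a response from the responses attached to nearby curves. They therefore require a decision about which curves are close. Let $X$ take its values in a real, separable, infinite-dimensional Hilbert space $(\mathbb H,\langle\cdot,\cdot\rangle,\|\cdot\|)$, and let $Y$ be real. From $n$ independent copies $(X_i,Y_i)$ of $(X,Y)$, we want to estimate the conditional cumulative distribution function (c.d.f.)
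$$F^x(y)=\mathbb P(Y\le y\mid X=x).$$
Given a semi-norm $q$ and a bandwidth $h$, the Nadaraya–Watson estimator with uniform kernel is
$$\widehat F_{q,h}^x(y)=\frac{\sum_i\mathbf 1_{\{q(x-X_i)\le h\}}\mathbf 1_{\{Y_i\le y\}}}{\sum_i\mathbf 1_{\{q(x-X_i)\le h\}}}.\tag{1}$$
When the denominator vanishes, we use the empirical c.d.f. of the responses.

The theory of (1) for a given $q$ is developed by Ferraty, Laksaci and Vieu [11] and Ferraty and Vieu [12]. Chagny and Roche [7] select $h$ from the data when $q=\|\cdot\|$ and prove an oracle inequality. When regularity is measured in the norm of $\mathbb H$, the rates are typically logarithmic; see also Mas [19], Meister [21] and Liu [18]. Jirak et al. [14] obtain polynomial rates for supersmooth targets.

Polynomial rates also arise when $F$ is regular for a semi-norm whose balls have large probability. For example, the response may depend on a spectrum only through a few peaks in some window, while the rest of the curve is an infinite-dimensional nuisance. This is why the choice of $q$ is central in [12], and why [7] closes by asking about regularity expressed through derivatives or indices of the curve. The difficulty is that the right semi-norm is unknown.

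The closest earlier results restrict its form. Timmermans, Delsol and von Sachs [23] cross-validate within a parametrized family of semi-metrics. Functional index models [2, 8] correspond to semi-norms of finite rank. In fixed dimension, Conn and Li [9] and Kuzborskij and Cesa-Bianchi [16] learn a Mahalanobis metric. To our knowledge, no existing procedure competes with all semi-norms, and the price of doing so was unknown. Discretizing the family does not work. Even on $\mathbb R^p$, its metric entropy grows exponentially with $p$, and on $\mathbb H$ it is not totally bounded.

We show that the semi-norm can nevertheless be learned, and we compute the cost. The main observation is that, on a sample, the neighbourhoods of any semi-norm can be imitated by those of a semi-norm built from a short list of differences $X_i-X_{i'}$. The length of the list is nearly linear in the number of balls needed to cover the sample. As a consequence, polynomial rates remain polynomial when the semi-norm is unknown. The effective dimension increases by at most two, and the exact increase depends on the smoothness of the curves.

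The proofs combine several known ideas. These are the greedy spanner argument [3], the determinant potential used for linear bandits [1], the perceptron [22] in a data-dependent geometry [6], random projections [15], sample compression [13] and complexity-penalized selection [5].

Section 2 recalls the risk of (1) for a fixed semi-norm. Section 3 defines the selection rule and states the oracle inequality. Minimax rates are computed in Section 4, and Section 5 describes the limits of adaptation. The proofs are gathered in Section 6.

## 2. Integrated risk of an estimator with fixed semi-norm

### 2.1. Considered risk

We integrate the error in $y$ over a compact interval, rescaled to $D=[0,1]$, and write $\|f\|_D^2=\int_Df^2$. With $X'$ a copy of $X$ independent of the sample, the risk is
$$\mathcal R(\widehat F)=\mathbb E\|\widehat F^{X'}-F^{X'}\|_D^2 .$$
Throughout, $n\ge6$ and the scale is fixed by $\mathbb E\|X\|^2\le1$.

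Let $\mathcal Q$ be the set of all semi-norms $q\le\|\cdot\|$. Every continuous semi-norm is a multiple of one of them. Let $\mathcal Q_2\subset\mathcal Q$ consist of the *Hilbertian* semi-norms $q(x)=\|Ax\|$, where $A$ is an operator of norm at most one. Projection semi-norms belong to $\mathcal Q_2$. If $\mathbb H$ is a suitable Sobolev space, so do weighted $\mathbb L^2$ norms of derivatives, after rescaling. The larger set $\mathcal Q$ then also contains supremum and total variation semi-norms over arbitrary windows.

### 2.2. Upper bound

For $q\in\mathcal Q$, define the modulus of continuity and the small ball probability by
$$\omega_q(h)=\sup_{q(x-x')\le h}\|F^x-F^{x'}\|_D,\qquad \varphi_q^x(h)=\mathbb P(q(X-x)\le h).$$
A set is *$h$-separated* if its points are at mutual $q$-distance larger than $h$. Let $N_q(h)$ be the expected size of the largest $h$-separated subset of $\{X_1,\dots,X_n\}$. Balls of radius $h$ around $2h$-separated points are disjoint, so for every $\psi>0$,
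$$N_q(2h)\le\frac1\psi+n\,\mathbb P\big(\varphi_q^X(h)<\psi\big).\tag{2}$$

The following classical bound, which follows from Lemma 1 below, is our benchmark:
$$\mathcal R(\widehat F_{q,h})\le\omega_q(h)^2+\frac{2N_q(h)}n.\tag{3}$$
By (2), its second term is the usual variance term $1/(n\varphi)$ when the small ball probabilities are uniformly bounded below.

## 3. Adaptive estimation

### 3.1. Semi-norm selection

Let $m=\lfloor n/3\rfloor$. We identify an ordered pair $(i,i')\in\{1,\dots,2m\}^2$ with the difference $X_i-X_{i'}$, and denote by $\mathcal D$ the set of these differences.

A *word* $w=(j;\Lambda_0,\Lambda_1,\dots,\Lambda_M)$ consists of an integer $j\in\mathbb Z$ and finite lists of pairs. Repetitions are allowed, $M\ge0$, and only $\Lambda_0$ may be empty. The length of the word is $|w|=1+|j|+\sum_l|\Lambda_l|$. Put
$$S=4^jI+\sum_{\delta\in\Lambda_0}\delta\otimes\delta,\qquad \Delta_l=\sum_{\delta\in\Lambda_l}\delta,$$
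and
$$q_w(x)=\max\Big\{\langle S^{-1}x,x\rangle^{1/2},\ \tfrac12\max_{1\le l\le M}|\langle S^{-1}\Delta_l,x\rangle|\Big\}.\tag{4}$$
The unit ball of $q_w$ is an ellipsoid cut by finitely many slabs.

Let $\widehat F_w$ be the estimator (1) computed from the first $m$ observations, with semi-norm $q_w$ and bandwidth $1$. The effective bandwidth is thus part of the word. We select
$$\widehat w=\operatorname*{argmin}_w\Big\{\frac1m\sum_{i=2m+1}^{3m}\big\|\mathbf 1_{\{Y_i\le\cdot\}}-\widehat F_w^{X_i}\big\|_D^2+\frac{24|w|\ln n}m\Big\},\qquad\widehat F=\widehat F_{\widehat w}.\tag{5}$$
The first term lies in $[0,1]$, so only finitely many words compete. Ties are broken by a fixed enumeration. The procedure has no tuning parameter, and each $\widehat F^x$ is a c.d.f.

### 3.2. Theoretical results

Let $p\ge0$ be an integer and $0<\tau\le n$. We call $(p,\tau)$ *admissible* if some subspace $E$ of dimension at most $p$ satisfies
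$$\mathbb P(\operatorname{dist}(X,E)>\tau)\le n^{-2}.$$
The statistician does not need to know $E$.

**Theorem 1.** *There is a numerical constant $C$ such that the following holds for every law of $(X,Y)$ with $\mathbb E\|X\|^2\le1$ and every admissible $(p,\tau)$. Write $\ell=\ln(n+1/\tau)$.*

*(i) For all $q\in\mathcal Q$, all $0<r\le h$ and all integers $k\ge1$,*
$$\mathcal R(\widehat F)\le2\,\omega_q(10kh)^2+\frac{CN_q(r)}n+\frac{C\ell^2}n\Big(1+p+n^{1/k}N_q(h)\frac{\tau^2+pr^2}{h^2}\Big).\tag{6}$$

*(ii) For all $q\in\mathcal Q_2$ and all $h>0$,*
$$\mathcal R(\widehat F)\le2\,\omega_q\big(42h\sqrt{\ln n}\big)^2+\frac{CN_q(h)}n+\frac{C\ell^2}n\Big(1+p+N_q(h)\frac{\tau^2}{h^2}\Big).\tag{7}$$

The first two terms correspond to (3), and the third is the cost of learning the semi-norm. If $\|X\|\le1$, we may take $p=0$, $\tau=1$ and $r=h\le1$. This gives
$$\mathcal R(\widehat F)\le\inf_{q\in\mathcal Q}\ \inf_{h\le1,\ k\ge1}\Big\{2\,\omega_q(10kh)^2+C(\ln n)^2\,n^{1/k}\,\frac{N_q(h)}{nh^2}\Big\}.\tag{8}$$
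With $k=\lceil\ln n\rceil$, ignorance of the semi-norm costs at most a factor $h^{-2}$ in the variance, up to logarithms. For smooth curves it pays to take $r$ much smaller than $h$ in (6). This increases the variance but makes the semi-norm cheaper to learn.

## 4. Minimax rates

### 4.1. Assumptions

Fix $\beta\in(0,1]$, $L>0$, $\gamma>0$, $c_\varphi\in(0,1]$ and $\nu\ge0$.

- $H_F(q)$: for all $x,x'\in\mathbb H$, $\|F^x-F^{x'}\|_D\le L\,q(x-x')^\beta$.
- $H_\varphi(q)$: for all $h\in(0,1]$, $\varphi_q^X(h)\ge c_\varphi h^\gamma$ a.s.
- $H_X$: for every integer $p\ge0$, some subspace $E_p$ of dimension at most $p$ satisfies $\operatorname{dist}(X,E_p)\le(p+1)^{-\nu}$ a.s.

Assumption $H_\varphi(q)$ is the lower bound in the fast-rate regime of [7], now stated for $q$. It does not force $q$ to have finite rank, and the small ball probabilities for the norm of $\mathbb H$ may be exponentially small.

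For $\nu=0$, Assumption $H_X$ only says that $\|X\|\le1$. In $\mathbb L^2([0,1])$ it holds, after rescaling, for curves in a Sobolev ball of order $\nu$. It corresponds to covariance eigenvalues of order $j^{-2\nu-1}$.

For $\mathcal Q'\subset\mathcal Q$, let $\mathcal M(\mathcal Q')$ be the set of laws that satisfy $H_X$ and, for some $q\in\mathcal Q'$, both $H_F(q)$ and $H_\varphi(q)$. Define
$$\gamma_1=\frac{\gamma+2}{2\nu+1},\qquad\gamma_2=\gamma+\frac{2\gamma}{(2\nu+1)\gamma+4\nu},\qquad v_n(s)=n^{-2\beta/(2\beta+s)}.$$
In Theorems 2 and 3, the constants depend only on $\beta,L,\gamma,c_\varphi,\nu$.

### 4.2. Convergence rates

If $q$ is known, (2) and (3) give the rate $v_n(\gamma)$ over $\mathcal M(\{q\})$.

**Theorem 2.** *The estimator (5) satisfies*
$$\sup_{\mathcal M(\mathcal Q_2)}\mathcal R(\widehat F)\le C(\ln n)^2\,v_n(\gamma\vee\gamma_1),\qquad\sup_{\mathcal M(\mathcal Q)}\mathcal R(\widehat F)\le C(\ln n)^2\,v_n(\gamma_1\vee\gamma_2).$$

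The same estimator covers the two slower regimes of [7].

**Corollary 1.** *Assume $H_F(q)$ for some $q\in\mathcal Q$, and let $c_1,c_2>0$.*

*(i) Suppose that $\|X\|\le1$ and that $\varphi_q^X(h)\ge c_1\exp(-c_2\ln^\alpha(1/h))$ a.s. for $h\le1$, with $\alpha>1$. Then*
$$\mathcal R(\widehat F)\le\exp\big(-(2\beta+o(1))(\ln n/c_2)^{1/\alpha}\big).$$

*(ii) Suppose that $\|X\|\le1$ and that $\varphi_q^X(h)\ge c_1\exp(-c_2h^{-\alpha})$ a.s. for $h\le1$, with $\alpha>0$. Then $\mathcal R(\widehat F)=O((\ln n)^{-2\beta/\alpha})$. The same conclusion holds if $X$ is centred Gaussian and only $\varphi_q^0$ satisfies this lower bound.*

In these regimes, the kernel rate for a known semi-norm is preserved: on the logarithmic scale in (i), and up to a constant in (ii). We do not claim that it is minimax for a fixed Gaussian law; see [18] on that question.

### 4.3. Lower bounds

**Theorem 3.** *For $n$ large enough, every estimator $\widetilde F$ satisfies*

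*(a) $\displaystyle\sup_{\mathcal M(\{\|\cdot\|\})}\mathcal R(\widetilde F)\ge c\,v_n(\gamma)$;*

*(b) $\displaystyle\sup_{\mathcal M(\mathcal Q_2)}\mathcal R(\widetilde F)\ge c\,v_n(\gamma\vee\gamma_1)$;*

*(c) $\displaystyle\sup_{\mathcal M(\mathcal Q)}\mathcal R(\widetilde F)\ge c\,(\ln n)^{-\beta}\,v_n(\gamma_1\vee\gamma_2)$.*

*These bounds hold even if the estimator knows the law of $X$.*

Theorems 2 and 3 determine the minimax exponents, which are collected in Table 1.

**Table 1.** *Effective dimension $s$ in the minimax rate $n^{-2\beta/(2\beta+s)}$, up to logarithmic factors.*

| Semi-norm | General case | $\nu=0$ | $\nu=1,\ \gamma=2$ |
|---|---|---|---|
| (a) known | $\gamma$ | $\gamma$ | $2$ |
| (b) unknown, Hilbertian | $\gamma\vee\gamma_1$ | $\gamma+2$ | $2$ |
| (c) unknown, arbitrary | $\gamma_1\vee\gamma_2$ | $\gamma+2$ | $12/5$ |

For curves that are merely bounded, the price is exactly two dimensions. A Hilbertian semi-norm can be learned with no loss in the exponent if and only if $\gamma\nu\ge1$. An arbitrary semi-norm always costs a power of $n$, since $\gamma_2>\gamma$. It is polynomially harder to learn than a Hilbertian one exactly when $\nu>0$ and $\gamma>2/(2\nu+1)$.

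## 5. Limits of adaptation

In (8), the bandwidth is inflated by a factor $k$ and the variance by $n^{1/k}$. This trade-off belongs to the problem itself.

**Proposition 1.** *Let $L=1$ and let $g\ge4$ be an integer. For infinitely many $n$, there are $h\in(0,1)$ and a finite set of laws with $\|X\|=1$ such that:*

- *each law satisfies $H_F(q)$ for some $q\in\mathcal Q$ with $n^{1/(8g)}N_q(h)/(nh^2)\le h^{2\beta}$;*
- *every estimator has maximal risk at least $c\,(gh)^{2\beta}$ over this set, where $c>0$ is numerical.*

On these laws, (8) with $k=16g$ gives the matching upper bound $C(gh)^{2\beta}$ for large $n$.

The literature often allows general semi-metrics in (1). Our results do not extend to them, even under translation invariance.

**Proposition 2.** *For every $n$ there is a finite set of laws with $\|X\|=1$ on which every estimator has maximal risk at least $c\min(L^2,1)$, with $c>0$ numerical. Each of these laws satisfies $H_F$ for a translation-invariant semi-metric that is dominated by the norm, and for which every ball centred on the support has probability at least $1/2$.*

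**Remark 1.** Theorem 1 has no pointwise analogue. Let $e_1,e_2$ be orthonormal, let $X$ be uniform on $\{\pm e_1\}$, and put $x_0=e_2$ and $u_\pm=(e_1\pm e_2)/\sqrt2$. Consider the two single-index models with indices $u_\pm$ and the same link. They give the same law to the data, and $\varphi_q^{x_0}(h)\ge1/2$ for $q=|\langle u_\pm,\cdot\rangle|$. Yet they generally differ at $x_0$.

## Concluding remarks

- The exponents in Table 1 are exact, but we have not determined the optimal powers of $\ln n$.
- The minimization (5) is an exhaustive search. Our results describe what is statistically possible, and we make no claim about efficient computation.

## 6. Proofs

### 6.1. Preliminary notation and results

We write $\mu$ for the law of $X$. For a finite set $U\subset\mathbb H$, let $q_U=\max_{u\in U}|\langle u,\cdot\rangle|$, with $q_\emptyset=0$.

A word can be written as a string of $|w|-1$ letters. The string begins with $|j|$ copies of the sign of $j$. Then come the pairs, each marked as belonging to $\Lambda_0$, opening a new list or continuing a list. The alphabet has $2+12m^2\le3n^2$ letters, so
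$$\sum_wn^{-3|w|}\le1.\tag{9}$$

**Lemma 1.** *Let $m'\le n$, $0<r\le R$ and $K(x)=\#\{i\le m':q(x-X_i)\le r\}$. Let $\mathcal I\subset\{1,\dots,m'\}$ depend only on $x$ and the curves. Suppose that $\mathcal I$ contains every $i\le m'$ with $q(x-X_i)\le r$, and that $q(x-X_i)\le R$ for all $i\in\mathcal I$. Let $G$ be the empirical c.d.f. of $(Y_i)_{i\in\mathcal I}$, or any c.d.f. if $\mathcal I$ is empty. Then*
$$\mathbb E\big[\|G-F^x\|_D^2\mid X_1,\dots,X_n\big]\le\omega_q(R)^2+\frac1{1+K(x)}.$$
*Moreover, $\mathbb E[1/(1+K(X'))]\le2N_q(r)/(m'+1)$.*

*Proof.* If $\mathcal I$ is nonempty, the squared bias is at most $\omega_q(R)^2$ and the variance is at most $1/(4|\mathcal I|)\le1/(1+K(x))$. Otherwise $K(x)=0$ and the loss is at most $1$.

For the second claim we use the random ordering argument of Caro and Wei. Order $X_1,\dots,X_{m'},X'$ uniformly at random, and keep each point that precedes all other points within $q$-distance $r$ of it. The kept points are $r$-separated, so their expected number is at most $N_q(r)+1\le2N_q(r)$. By exchangeability, this expected number equals $(m'+1)\,\mathbb E[1/(1+K(X'))]$. □

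**Lemma 2.** *Let $\rho(w)=\int\|\widehat F_w^x-F^x\|_D^2\,d\mu(x)$. Conditionally on the first $2m$ observations,*
$$\mathbb E\rho(\widehat w)\le2\min_w\Big\{\rho(w)+\frac{24|w|\ln n}m\Big\}.$$

*Proof.* For $2m<i\le3m$, put
$$\xi_i(w)=\|\mathbf 1_{\{Y_i\le\cdot\}}-\widehat F_w^{X_i}\|_D^2-\|\mathbf 1_{\{Y_i\le\cdot\}}-F^{X_i}\|_D^2,$$
and let $\bar\xi(w)$ be the mean of these variables. We have $|\xi_i|\le1$, $\mathbb E\xi_i=\rho$ and $\mathbb E\xi_i^2\le4\rho$. Since $e^t\le1+t+t^2$ on $[-1,1]$, it follows that $\mathbb Ee^{-\xi_i/8}\le e^{-\rho/16}$. By independence and (9),
$$\mathbb E\sum_w\exp\Big(\frac{m\rho(w)}{16}-\frac{m\bar\xi(w)}8-3|w|\ln n\Big)\le1.$$
Keep only the term $w=\widehat w$ and apply Jensen's inequality. This gives
$$\mathbb E\rho(\widehat w)\le2\,\mathbb E\big[\bar\xi(\widehat w)+24|\widehat w|\ln n/m\big].$$
By (5), $\widehat w$ minimizes the expression in brackets, and the lemma follows. □

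### 6.2. Imitating a semi-norm by a short word

This subsection is deterministic. Fix $q\in\mathcal Q$ and $0<r\le h$. Let $Z$ be a maximal $h$-separated subset of $\{X_1,\dots,X_{2m}\}$, and put $N=|Z|$. Each of these $2m$ curves is within $q$-distance $h$ of $Z$.

#### 6.2.1. Reduction to few linear forms

**Lemma 3.** *(i) For every $k\ge1$ there is a set $U$ of at most $2N^{1+1/k}$ vectors of norm at most one such that $q_U\le q$ and, for all $\delta\in\mathcal D$,*
$$q_U(\delta)\le3h\ \Longrightarrow\ q(\delta)\le10kh.$$

*(ii) If $q\in\mathcal Q_2$, there is a finite family $U$ with $\sum_{u\in U}\|u\|^2\le N$ such that, for all $\delta\in\mathcal D$,*
$$\sum_{u\in U}\langle u,\delta\rangle^2\le q(\delta)^2,\qquad q_U(\delta)\le3h\ \Longrightarrow\ q(\delta)\le42h\sqrt{\ln n}.$$

*Proof of (i).* Start from $U=\emptyset$ and scan the pairs $\{z,z'\}\subset Z$ in nonincreasing order of $q(z-z')$. Whenever the current set $U$ satisfies $(2k-1)q_U(z-z')<q(z-z')$, draw the edge $zz'$ and add to $U$ a vector $u$ such that
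$$|\langle u,\cdot\rangle|\le q,\qquad\langle u,z-z'\rangle=q(z-z').$$
Such a vector exists by the Hahn–Banach and Riesz theorems, and $\|u\|\le1$ because $q\le\|\cdot\|$. At the end of the scan, $q\le(2k-1)q_U$ on $Z-Z$.

The resulting graph has no cycle of length at most $2k$. Suppose it had one. Let $zz'$ be the edge of this cycle that was drawn first, and let $u$ be its vector. The increments of $\langle u,\cdot\rangle$ along the other edges add up to $q(z-z')$. So one of these edges, say $yy'$, satisfies
$$(2k-1)|\langle u,y-y'\rangle|\ge q(z-z')\ge q(y-y').$$
But then $yy'$ would not have been drawn.

Such a graph has at most $N^{1+1/k}+N$ edges. Otherwise, deleting vertices of low degree one at a time would leave a subgraph of minimal degree larger than $N^{1/k}+1$. In this subgraph, the paths of length $k$ from a given vertex would have more than $N$ distinct endpoints.

Finally, let $\delta=X_i-X_{i'}$ satisfy $q_U(\delta)\le3h$, and take $z,z'\in Z$ within $q$-distance $h$ of $X_i,X_{i'}$. Then $q_U(z-z')\le5h$, so $q(\delta)\le5(2k-1)h+2h\le10kh$.

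*Proof of (ii).* Write $q=\|A\cdot\|$, and let $P$ be the orthogonal projection onto the span of $AZ$. Its rank is at most $N$, and $\|(I-P)A\delta\|\le2h$ for $\delta\in\mathcal D$.

Let $g_1,\dots,g_J$ be independent standard Gaussian vectors in the range of $P$, with $J=\lceil10\ln n\rceil$. By Chernoff's bound, a $\chi^2_J$ variable lies outside $[J/4,4J]$ with probability at most $2e^{-0.3J}\le2n^{-3}$. A union bound and Markov's inequality show that, with probability at least $1-2/n-1/4>0$,
$$\sum_l\|g_l\|^2\le4JN\quad\text{and}\quad\frac J4\|PA\delta\|^2\le\sum_l\langle g_l,A\delta\rangle^2\le4J\|PA\delta\|^2\ \text{ for all }\delta\in\mathcal D.$$
Fix such vectors and let $U=(A^*g_l/(2\sqrt J))_{l\le J}$. The two bounds on sums of squares follow. We also have $\|PA\delta\|\le4\sqrt J\,q_U(\delta)$. Hence $q_U(\delta)\le3h$ implies $q(\delta)\le(12\sqrt J+2)h\le42h\sqrt{\ln n}$. □

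#### 6.2.2. Construction of the word

Given $R$, we say that $w$ is *correct* at $\delta\in\mathbb H$ if both of the following implications hold:
$$q(\delta)\le r\ \Longrightarrow\ q_w(\delta)\le1\ \Longrightarrow\ q(\delta)\le R.\tag{10}$$
We say that $w$ is *consistent* if it is correct at every $\delta\in\mathcal D$.

**Lemma 4.** *Let $E$ be a subspace of dimension at most $p$, let $0<\tau\le n$, and put $\ell=\ln(n+1/\tau)$. Assume that $\|X_i\|\le n$ and $\operatorname{dist}(X_i,E)\le\tau$ for all $i\le2m$.*

*(i) For $R=10kh$, there is a consistent word with*
$$|w|\le C\ell\Big(1+p+N^{1+1/k}\frac{\tau^2+pr^2}{h^2}\Big).$$

*(ii) If $q\in\mathcal Q_2$, $r=h$ and $R=42h\sqrt{\ln n}$, there is a consistent word with*
$$|w|\le C\ell\,(1+p+N\tau^2/h^2).$$

*Proof.* **Step 1. The ellipsoid.** Choose $j$ so that $\lambda=4^j\in[16\tau^2,64\tau^2)$. Then $|j|\le4\ell$. Start from $S=\lambda I$. As long as some $\delta\in\mathcal D$ satisfies
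$$q(\delta)\le r\quad\text{and}\quad\langle S^{-1}\delta,\delta\rangle>1,$$
append it to $\Lambda_0$ and add $\delta\otimes\delta$ to $S$. Once $\delta$ has been added, $\langle S^{-1}\delta,\delta\rangle\le1$ from then on. So the procedure stops after $s\le n^2$ steps.

We compute determinants on the finite-dimensional space spanned by $E$ and the curves. Each step multiplies $\det S$ by $1+\langle S^{-1}\delta,\delta\rangle>2$. By Fischer's inequality, the final value of $\det(S/\lambda)$ is at most the product of the determinants of its diagonal blocks on $E$ and on $E^\perp$.

The eigenvalues of the first block are at most $1+4sn^2/\lambda\le e^{6\ell}$. The second block is the identity plus a nonnegative matrix of trace at most $4s\tau^2/\lambda\le s/4$. Therefore $2^s\le e^{6p\ell}e^{s/4}$, which gives
$$s\le14p\ell.\tag{11}$$
The operator $S$ is fixed from now on.

**Step 2. The slabs.** Let $\mathcal D_S=\{\delta\in\mathcal D:\langle S^{-1}\delta,\delta\rangle\le1\}$, which is a symmetric set. Let $U$ be given by the relevant part of Lemma 3. We approximate each $u\in U$ on $\mathcal D_S$ only.

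Start from $\Delta_u=0$ and write $v=u-hS^{-1}\Delta_u$. As long as some $\delta\in\mathcal D_S$ satisfies $\langle v,\delta\rangle>h$, add it to $\Delta_u$ and append it to a list $\Lambda_u$. Such a step changes $\langle Sv,v\rangle$ by
$$-2h\langle v,\delta\rangle+h^2\langle S^{-1}\delta,\delta\rangle<-h^2.$$
Hence the procedure stops, and
$$|\Lambda_u|\le\frac{\langle Su,u\rangle}{h^2}=\frac1{h^2}\Big(\lambda\|u\|^2+\sum_{\delta\in\Lambda_0}\langle u,\delta\rangle^2\Big).\tag{12}$$
When it stops,
$$\big|\langle u,\delta\rangle-h\langle S^{-1}\Delta_u,\delta\rangle\big|\le h\qquad\text{for all }\delta\in\mathcal D_S.\tag{13}$$
Let $w$ consist of $j$, $\Lambda_0$ and the nonempty lists $\Lambda_u$.

**Step 3. Consistency.** Let $\delta\in\mathcal D$. If $q(\delta)\le r$, then $\delta\in\mathcal D_S$ by Step 1, and $q_U(\delta)\le r\le h$. By (13), $|\langle S^{-1}\Delta_u,\delta\rangle|\le2$ for every $u$, so $q_w(\delta)\le1$.

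If $q_w(\delta)\le1$, then again $\delta\in\mathcal D_S$, and (13) gives $q_U(\delta)\le3h$. Lemma 3 then yields $q(\delta)\le R$.

**Step 4. Length.** Every $\delta\in\Lambda_0$ satisfies $q(\delta)\le r$. Summing (12) over $U$ therefore gives
$$\sum_u|\Lambda_u|\le2N^{1+1/k}\,\frac{\lambda+sr^2}{h^2}\ \text{ in case (i)},\qquad\sum_u|\Lambda_u|\le\frac{\lambda N}{h^2}+s\ \text{ in case (ii)}.$$
We conclude with (11) and $\lambda<64\tau^2$. □

### 6.3. Proof of Theorem 1

Fix $q,r,h,R$ as in the relevant case of Lemma 4.

**Step 1. Consistent words are correct for most new curves.** Define
$$B_w=\{x\in\mathbb H:\ w\text{ is not correct at }x-X_i\text{ for some }i\le m\},\qquad\varepsilon(w)=\mu(B_w).$$
Fix a word $w$, and let $\mathcal J$ be the set of indices in $(m,2m]$ that occur in it. Then $|\mathcal J|\le2|w|$. The set $B_w$ is determined by the curves with $i\le m$ or $i\in\mathcal J$.

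If $w$ is consistent, the other $m-|\mathcal J|$ curves with indices in $(m,2m]$ all avoid $B_w$. Given the former curves, this has probability at most $e^{-(m-|\mathcal J|)\varepsilon(w)}$. Consequently,
$$\mathbb E\big[\mathbf 1_{\{w\text{ consistent}\}}e^{m\varepsilon(w)-2|w|}\big]\le1.$$
By (9), the variable
$$\Xi=\sum_w\mathbf 1_{\{w\text{ consistent}\}}e^{m\varepsilon(w)-5|w|\ln n}$$
satisfies $\mathbb E\Xi\le1$. Since $\ln\Xi\le\Xi$, every consistent word satisfies
$$\varepsilon(w)\le\frac{5|w|\ln n+\Xi}m.\tag{14}$$

**Step 2. Conclusion.** Let $E$ be the subspace associated with the admissible pair $(p,\tau)$, and let $\Omega$ be the event on which the assumptions of Lemma 4 hold. Since $\mathbb P(\|X\|>n)\le n^{-2}$, we have $\mathbb P(\Omega^c)\le2/n$.

On $\Omega$, let $w^*$ be the first consistent word of minimal length. On $\Omega^c$, let $w^*$ be the word of length one. In both cases $w^*$ depends only on the curves.

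For $x\notin B_{w^*}$, the set $\{i\le m:q_{w^*}(x-X_i)\le1\}$ satisfies the assumptions of Lemma 1. For every other $x$, the loss is at most one. With (14), we obtain
$$\mathbb E\rho(w^*)\le\omega_q(R)^2+\frac{2N_q(r)}{m+1}+\frac{5\,\mathbb E|w^*|\ln n+1}m+\frac2n.$$
Lemma 2 and the inequality $m\ge n/4$ then give
$$\mathcal R(\widehat F)\le2\,\omega_q(R)^2+\frac{CN_q(r)}n+\frac{C\ln n}n\,\mathbb E|w^*|.$$
Finally, $\mathbb EN\le N_q(h)$ and $N^{1+1/k}\le n^{1/k}N$. Inserting the bounds of Lemma 4 proves (6) and (7). □

### 6.4. Proofs of the convergence rates

#### 6.4.1. Proof of Theorem 2

By (2) and $H_\varphi(q)$, we have $N_q(t)\le Ct^{-\gamma}$ for $t\le1$. By $H_X$, the pair $(p,\tau)=(\lceil\pi\rceil-1,\pi^{-\nu})$ is admissible for every real $\pi\ge1$.

Let $\gamma^*$ be the effective dimension in the claimed bound, and put
$$h=n^{-1/(2\beta+\gamma^*)},\qquad d=h^{-\gamma^*}=nh^{2\beta}.$$
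Below we take $\pi\le d\le n$, so that $p\le d$ and $\ell\le C\ln n$.

For $q\in\mathcal Q_2$, take $\pi=d$. Since $\gamma^*\ge\gamma$, we have $N_q(h)\le Cd$. Since $\gamma^*\ge\gamma_1$, we have
$$N_q(h)\tau^2/h^2\le Ch^{-\gamma-2}d^{-2\nu}\le Cd.$$
So the right-hand side of (7) is at most $C(\ln n)^2h^{2\beta}$.

For $q\in\mathcal Q$, take
$$k=\lceil\ln n\rceil,\qquad r=d^{-1/\gamma}\le h,\qquad\pi=\min\{d,\ r^{-2/(2\nu+1)}\}.$$
Then $N_q(r)\le Cd$ and $pr^2\le\pi^{-2\nu}=\tau^2$. Note that
$$\gamma_1(1+2\nu)=\gamma_2\Big(1+\frac{4\nu}{\gamma(2\nu+1)}\Big)=\gamma+2.$$
Since $\gamma^*=\gamma_1\vee\gamma_2$, it follows that
$$d\,\pi^{2\nu}=\min\big\{d^{1+2\nu},\ d^{1+4\nu/(\gamma(2\nu+1))}\big\}\ge h^{-\gamma-2}.$$
Thus $N_q(h)(\tau^2+pr^2)/h^2\le Cd$, and the right-hand side of (6) is at most $C(\ln n)^2h^{2\beta}$. □

#### 6.4.2. Proof of Corollary 1

(i) Let $t$ solve $c_2t^\alpha+4t=\ln n$, and take $h=2e^{-t}$ and $k=\lceil\ln n\rceil$. By (2), $N_q(h)\le ne^{-4t}/c_1$. So (8) gives the bound $C(\ln n)^2e^{-2\beta t}$, where $t\sim(\ln n/c_2)^{1/\alpha}$.

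(ii) Put $\epsilon=n^{-1/6}$ and $h=K(\ln n)^{-1/\alpha}$. Choose $K$ so that $c_1\exp(-c_2(h/4)^{-\alpha})\ge\epsilon$ for large $n$. In the bounded case, (2) gives $N_q(h)\le n^{1/6}$.

In the Gaussian case, let $\mathcal K$ be the unit ball of the Cameron–Martin space, $\Phi$ the standard normal c.d.f., and $V=\{q\le h/4\}$. We use Borell's inequality and the Cameron–Martin shift inequality (see [17]):
$$\mu(V+t\mathcal K)\ge\Phi\big(\Phi^{-1}(\mu(V))+t\big),\qquad\mu(V+z)\ge e^{-t^2/2}\mu(V)\ \text{ for }z\in t\mathcal K.$$
With $t=2\sqrt{2\ln(1/\epsilon)}$, they show that $\varphi_q^X(h/2)\ge\epsilon^5$ with probability at least $1-\epsilon$. Hence $N_q(h)\le2n^{5/6}$ by (2).

In both cases, $(0,C\sqrt{\ln n})$ is admissible for large $n$; for Gaussian $X$ this follows from the concentration of $\|X\|$. Apply (6) with $r=h$ and $k=12$. The bias term is $O(h^{2\beta})$, and the other terms are $O(n^{-1/13})$. □

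### 6.5. Proofs of the lower bounds

#### 6.5.1. Reduction scheme

The following variant of Assouad's lemma (see [24]) allows the semi-metric to depend on the hypothesis.

**Lemma 5.** *Let $X$ be uniform on $2d$ distinct points $x_{i,s}$, where $i\le d$ and $s=\pm1$. Let $\Sigma\subset\{\pm1\}^d$ satisfy $|\Sigma|\ge\frac34\,2^d$. For each $\sigma\in\Sigma$, let $q_\sigma$ be a semi-metric for which the sets*
$$\mathcal X_\sigma^+=\{x_{i,\sigma_i}:i\le d\},\qquad\mathcal X_\sigma^-=\{x_{i,-\sigma_i}:i\le d\}$$
*are at distance at least $a>0$. Then there are conditional c.d.f.s $F_\sigma$ satisfying $H_F(q_\sigma)$ over which every estimator has maximal risk at least*
$$2^{-8}\min\{L^2a^{2\beta},\ d/n,\ 1\}.$$

*Proof.* Put $\eta=\frac18\min\{La^\beta,\sqrt{d/n},1\}$ and
$$f_\sigma(x)=\tfrac12-\eta+2\eta\min\{1,\operatorname{dist}_{q_\sigma}(x,\mathcal X_\sigma^-)/a\}.$$
Let $Y\in\{0,1\}$ with $\mathbb P(Y=0\mid X=x)=f_\sigma(x)$, so that $F_\sigma^x=f_\sigma(x)$ on $[0,1)$. Since $\min(1,t)\le t^\beta$, Assumption $H_F(q_\sigma)$ holds. Moreover, $f_\sigma=\frac12\pm\eta$ on $\mathcal X_\sigma^\pm$.

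Let $\sigma,\sigma'\in\Sigma$ differ only in coordinate $i$. The Kullback divergence between the two laws of the sample is at most
$$\frac nd\cdot\frac{4\eta^2}{1/4-\eta^2}\le\frac12.$$
By Pinsker's inequality, their total variation distance is at most $1/2$. For any value of the estimator, the contributions of the two points $x_{i,\pm1}$ to the losses under $\sigma$ and $\sigma'$ add up to at least $2\eta^2/d$. Their contributions to the two risks therefore add up to at least $\eta^2/d$.

For each $i$, at least $2^{d-2}$ such unordered pairs $\{\sigma,\sigma'\}$ lie in $\Sigma$. The sum of the risks over $\Sigma$ is thus at least $2^{d-2}\eta^2$, and their maximum is at least $\eta^2/4$. □

#### 6.5.2. Proof of Theorem 3

In all three constructions, $x_{i,s}=s\varrho e_i$, where the $e_i$ are unit vectors in a $p$-dimensional subspace. Assumption $H_X$ then holds as soon as $\varrho\le p^{-\nu}$. We check $H_\varphi$ with $c_\varphi=1$.

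We use the following bound [4, Lemma 2.2]. If $u$ is uniform on the unit sphere of $\mathbb R^p$ and $e$ is a unit vector, then
$$\mathbb P(|\langle u,e\rangle|>\epsilon)\le2e^{-p\epsilon^2/2}.\tag{15}$$

***Proof of (a).*** Take $d=\lceil n^{\gamma/(2\beta+\gamma)}\rceil$ and $p=\lceil8\ln(8d^2)\rceil$. By (15), there are unit vectors $e_1,\dots,e_d$ with $|\langle e_i,e_{i'}\rangle|\le1/2$ for $i\ne i'$. Put $\varrho=\frac12(2d)^{-1/\gamma}$, which is at most $p^{-\nu}$ for large $n$.

For the norm, the support has diameter $2\varrho$ and each atom has mass $(2\varrho)^\gamma$. So $H_\varphi$ holds. Distinct atoms are at distance at least $\varrho$, and Lemma 5 with $a=\varrho$ proves (a).

***Notation for (b) and (c).*** Given $\gamma'\ge\gamma$, put
$$h_0=n^{-1/(2\beta+\gamma')},\qquad N=\lfloor h_0^{-\gamma}\rfloor,\qquad T=\lfloor h_0^{\gamma-\gamma'}\rfloor,\qquad d=NT.$$
Then $h_0^{-\gamma'}/4\le d\le h_0^{-\gamma'}\le n$, and so $d/n\ge h_0^{2\beta}/4$.

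Index the vectors by $i=(b,l)$, with $b\le N$ and $l\le T$. Each group $(e_{b,l})_{l\le T}$ will be orthonormal. For a value $h\le h_0$ chosen below, set
$$\varrho=h\sqrt T,\qquad u_b=\frac1{\sqrt T}\sum_{l\le T}\sigma_{b,l}\,e_{b,l}.$$
Each $u_b$ is a unit vector. The form $\langle u_b,\cdot\rangle$ equals $\pm h$ on the atoms of group $b$ that lie in $\mathcal X_\sigma^\pm$.

***Proof of (b).*** By (a), we may assume that $\gamma_1\ge\gamma$. Take $\gamma'=\gamma_1$, $p=d$ and $h=2^{-1-1/\gamma}h_0$, and let all the $e_{b,l}$ be orthonormal. Since $\gamma+2-\gamma_1=2\nu\gamma_1$, we have $\varrho\le h_0^{\nu\gamma_1}\le p^{-\nu}$.

Let $q_\sigma^2=\sum_b\langle u_b,\cdot\rangle^2$. This is a projection semi-norm, so $q_\sigma\in\mathcal Q_2$. For $q_\sigma$, the support has diameter $2h$, and atoms with the same group and the same class $\mathcal X_\sigma^\pm$ are at distance zero. Every ball centred on the support therefore has mass at least $1/(2N)\ge(2h)^\gamma$, and $H_\varphi(q_\sigma)$ holds. The two classes are at distance at least $h$, so Lemma 5 proves (b).

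***Proof of (c).*** By (b), it suffices to treat $\gamma'=\gamma_2$. We now let the groups share a common space, in which they are only nearly orthogonal. Write $G=(2\nu+1)\gamma+4\nu$, so that $\gamma_2-\gamma=2\gamma/G$. Take
$$p=\big\lceil h_0^{-2(\gamma+2)/G}\big\rceil,\qquad h=\frac{c_0h_0}{\sqrt{\ln n}},\qquad c_0=\min\{2^{-\nu},\ 2^{-1/\gamma}/6\}.$$
Then $T/p\le h_0^{4/G}$, and
$$\varrho\le c_0h_0^{1-\gamma/G}=c_0h_0^{2\nu(\gamma+2)/G}\le p^{-\nu}.$$

Draw the $N$ groups as independent uniform orthonormal $T$-frames in $\mathbb R^p$, and put $\epsilon^2=2\ln(8d^2)/p$. For fixed $\sigma$, the vector $u_b$ is uniform on the sphere and independent of the other groups. By (15), with probability at least $3/4$,
$$|\langle u_b,e_{b',l}\rangle|\le\epsilon\qquad\text{for all }b\ne b'\text{ and all }l.\tag{16}$$
By Fubini's theorem, we can fix frames for which the atoms are distinct and the set $\Sigma$ of sign vectors satisfying (16) has at least $\frac34\,2^d$ elements.

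For $\sigma\in\Sigma$, let
$$q_\sigma=\max_b|\langle u_b,\cdot\rangle|\in\mathcal Q,\qquad r=\varrho\epsilon.$$
Since $2\ln(8d^2)\le9\ln n$, we have
$$r\le3c_0h_0^{1+2/G}=3c_0h_0^{\gamma_2/\gamma}.$$
In particular $(2r)^\gamma\le1/(2d)$, and $r\le h/2$ for large $n$.

On an atom of group $b$, the form $\langle u_b,\cdot\rangle$ equals $\pm h$ and all the other forms are at most $r$ in absolute value. So the support has $q_\sigma$-diameter at most $2h$, and atoms with the same group and the same class are within distance $2r$. For every atom $x$, it follows that
$$\varphi_{q_\sigma}^x(t)\ge\begin{cases}1/(2d)\ge(2r)^\gamma&\text{if }t<2r,\\[2pt]1/(2N)\ge(2h)^\gamma&\text{if }2r\le t<2h,\\[2pt]1&\text{if }t\ge2h.\end{cases}$$
Hence $H_\varphi(q_\sigma)$ holds. The two classes are at distance at least $h-r\ge h/2$. Lemma 5 gives a lower bound of order $h^{2\beta}$, that is, of order $(\ln n)^{-\beta}v_n(\gamma_2)$. □

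#### 6.5.3. Proof of Proposition 1

We use graphs of large girth, as Matoušek [20] does for metric embeddings. By Erdős and Sachs [10], for each $t\ge3$ there is a $t$-regular graph with girth at least $2g$ and at most $4t^{2g}$ vertices. Its bipartite double cover is $t$-regular, has girth at least $2g$, and has $N\le8t^{2g}$ vertices. Call its two sides $V^\pm$, and write $e^\pm\in V^\pm$ for the ends of an edge $e$. Let $T=Nt/2$ be the number of edges, and put
$$h=\frac1{2g\sqrt T},\qquad d=T^2,\qquad n=\lfloor d\,(gh)^{-2\beta}\rfloor.$$

For an edge $e$, define $\phi_e(y)=(g-\operatorname{dist}_e(e^+,y))_+$, where $\operatorname{dist}_e$ is the graph distance after deleting $e$. Then $\phi_e(e^+)=g$ and $\phi_e(e^-)=0$, and $\phi_e$ changes by at most one along every other edge.

For any $y\in V^+$ and $y'\in V^-$, some edge $e$ satisfies $\phi_e(y)=g$ and $\phi_e(y')=0$. If $y$ and $y'$ are not connected, take any edge at $y$. Otherwise take the first edge of a shortest path from $y$ to $y'$. A path from $y$ to $y'$ avoiding this edge is at least as long as the shortest one, and their union contains a cycle. So its length is at least $g$.

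Take orthonormal vectors $b_e$ and $b_{e,l}$, $l\le T$, and set
$$x_{(e,l),s}=\frac{b_e+s\,b_{e,l}}{\sqrt2},\qquad u_e=\frac h{\sqrt2}\Big(\sum_{f}\big(\phi_e(f^+)+\phi_e(f^-)\big)b_f+g\sum_l\sigma_{e,l}\,b_{e,l}\Big),$$
where $f$ runs over the edges. We have $\|u_e\|^2\le\frac52g^2h^2T\le1$, so $q_\sigma=\max_e|\langle u_e,\cdot\rangle|$ belongs to $\mathcal Q$.

To an atom $x=x_{(f,l),s}$ in $\mathcal X_\sigma^\pm$, attach the vertex $y(x)=f^\pm$. For every edge $e$,
$$|\langle u_e,x\rangle-h\,\phi_e(y(x))|\le h/2,$$
and the left-hand side vanishes when $e=f$. Atoms attached to the same vertex are therefore within $q_\sigma$-distance $h$, so $N_{q_\sigma}(h)\le N$. The two classes are at distance at least $(g-1)h$. Lemma 5 gives the lower bound $c\,(gh)^{2\beta}$.

Finally, $T^2\le n\le4T^3\le t^{7g}$ for large $t$. Hence
$$n^{1/(8g)}\frac N{nh^2}\le t^{7/8}\cdot\frac{16g^{2+2\beta}}t\,h^{2\beta}\le h^{2\beta}$$
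for large $t$. □

#### 6.5.4. Proof of Proposition 2

Take $d=n$ and $x_{i,s}=se_i$, with $(e_i)$ orthonormal. For $\sigma\in\{\pm1\}^d$, consider the additive group
$$\Gamma_\sigma=\Big\{\sum_ia_i\sigma_ie_i:\ a_i\in\mathbb Z,\ \sum_ia_i=0\Big\}.$$
The map $(x,x')\mapsto\operatorname{dist}(x-x',\Gamma_\sigma)$ is a translation-invariant semi-metric dominated by the norm. It vanishes within each of the two classes $\mathcal X_\sigma^\pm$, and each class has mass $1/2$. The difference of two atoms from opposite classes has integer coordinates and is not in $\Gamma_\sigma$. So the classes are at distance at least one, and Lemma 5 applies with $a=1$. □

## References

[1] Abbasi-Yadkori, Y., Pál, D. and Szepesvári, C. (2011). Improved algorithms for linear stochastic bandits. *Adv. Neural Inf. Process. Syst.* **24**.

[2] Ait-Saïdi, A., Ferraty, F., Kassa, R. and Vieu, P. (2008). Cross-validated estimations in the single-functional index model. *Statistics* **42** 475–494.

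[3] Althöfer, I., Das, G., Dobkin, D., Joseph, D. and Soares, J. (1993). On sparse spanners of weighted graphs. *Discrete Comput. Geom.* **9** 81–100.

[4] Ball, K. (1997). An elementary introduction to modern convex geometry. In *Flavors of Geometry* 1–58. Cambridge Univ. Press.

[5] Barron, A. R. (1991). Complexity regularization with application to artificial neural networks. In *Nonparametric Functional Estimation and Related Topics* 561–576. Kluwer.

[6] Cesa-Bianchi, N., Conconi, A. and Gentile, C. (2005). A second-order perceptron algorithm. *SIAM J. Comput.* **34** 640–668.

[7] Chagny, G. and Roche, A. (2014). Adaptive and minimax estimation of the cumulative distribution function given a functional covariate. *Electron. J. Stat.* **8** 2352–2404.

[8] Chen, D., Hall, P. and Müller, H. G. (2011). Single and multiple index functional regression models with nonparametric link. *Ann. Statist.* **39** 1720–1747.

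[9] Conn, D. and Li, G. (2019). An oracle property of the Nadaraya–Watson kernel estimator for high-dimensional nonparametric regression. *Scand. J. Stat.* **46** 735–764.

[10] Erdős, P. and Sachs, H. (1963). Reguläre Graphen gegebener Taillenweite mit minimaler Knotenzahl. *Wiss. Z. Martin-Luther-Univ. Halle-Wittenberg Math.-Natur. Reihe* **12** 251–257.

[11] Ferraty, F., Laksaci, A. and Vieu, P. (2006). Estimating some characteristics of the conditional distribution in nonparametric functional models. *Stat. Inference Stoch. Process.* **9** 47–76.

[12] Ferraty, F. and Vieu, P. (2006). *Nonparametric Functional Data Analysis*. Springer.

[13] Floyd, S. and Warmuth, M. (1995). Sample compression, learnability, and the Vapnik–Chervonenkis dimension. *Mach. Learn.* **21** 269–304.

[14] Jirak, M., Kneip, A., Meister, A. and Pahl, M. (2025). Nonparametric local polynomial regression for functional covariates. arXiv:2504.05819.

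[15] Johnson, W. B. and Lindenstrauss, J. (1984). Extensions of Lipschitz mappings into a Hilbert space. *Contemp. Math.* **26** 189–206.

[16] Kuzborskij, I. and Cesa-Bianchi, N. (2017). Nonparametric online regression while learning the metric. arXiv:1705.07853.

[17] Li, W. V. and Shao, Q. M. (2001). Gaussian processes: inequalities, small ball probabilities and applications. *Handbook of Statist.* **19** 533–597.

[18] Liu, Y. (2026). Sharp minimax rates for learning Lipschitz operators under product measures. arXiv:2612.00555.

[19] Mas, A. (2012). Lower bound in regression for functional data by representation of small ball probabilities. *Electron. J. Stat.* **6** 1745–1778.

[20] Matoušek, J. (1996). On the distortion required for embedding finite metric spaces into normed spaces. *Israel J. Math.* **93** 333–344.

[21] Meister, A. (2016). Optimal classification and nonparametric regression for functional data. *Bernoulli* **22** 1729–1744.

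[22] Novikoff, A. B. J. (1962). On convergence proofs on perceptrons. *Proc. Sympos. Math. Theory of Automata* **12** 615–622.

[23] Timmermans, C., Delsol, L. and von Sachs, R. (2013). Using Bagidis in nonparametric functional data analysis: predicting from curves with sharp local features. *J. Multivariate Anal.* **115** 421–444.

[24] Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer.
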